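\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{Non-monotone DR-submodular Maximization:\\
Which Convex Sets Admit Approximation and Regret Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-monotone DR-submodular functions can be maximized within a constant factor over some convex sets and not over others. D\"urr, Thang, Srivastav and Tible asked for a condition that is both necessary and sufficient.

We give such a condition in the oracle model, for every class of convex sets closed under Cartesian powers. A constant factor is achievable, offline or online, exactly when each set $\K$ of the class has conjugate exponents $p,q$ with the following property. For every random point $Y$ of $\K$, some $x\in\K$ satisfies $x_i\ge c\|Y_i\|_{L^p}$ and $1-x_i\ge c\|1-Y_i\|_{L^q}$ for all $i$, where $c>0$ depends only on the class. The known sufficient condition is the endpoint $p=1$. We also determine the optimal ratio over the powers of every convex set in dimension $n$, up to a factor $O(\log^2 n)$. As an application, $\ell_r$-balls centered at arbitrary points of the cube admit a constant-factor approximation if and only if $r\ge2$.
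\end{abstract}

\section{Introduction}

Let $F:[0,1]^n\to\R_+$ be DR-submodular and let $\K\subseteq[0,1]^n$ be convex. How well $F$ can be maximized over $\K$ depends strongly on $\K$. Vondr\'ak~\cite{Von} exhibited polytopes over which any constant factor needs exponentially many queries. D\"urr, Thang, Srivastav and Tible~\cite{DTST} obtained a ratio proportional to $1-m$, where $m=\min_{x\in\K}\|x\|_\infty$. They asked for the approximation ratio as a function of the parameters of the problem, and for necessary and sufficient conditions for approximation and regret guarantees.

The best ratio that can be expressed through $m$ is now known to be $(1-m)/4$ \cite{Du,MF}. However, the matching hardness concerns specially built polytopes, and does not tell whether a given set is hard. For example, intersect the cube with the Euclidean unit ball around a vertex that has $n/2$ ones. Then $1-m=\sqrt{2/n}$, and we show that the set nevertheless admits a constant factor. In this paper we identify the geometric property that separates easy sets from hard ones.

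We work in the usual oracle model. The set $\K$ is known, a query returns $F(x)$ and $\nabla F(x)$ at any point $x$ of the cube, and complexity is the number of queries. An offline algorithm has \emph{ratio} $\alpha$ if its output $x\in\K$ satisfies $\E F(x)\ge\alpha\max_\K F$ for every $F$. An online algorithm plays $x^t\in\K$ in round $t$, and may then query that round's objective $F^t$. It has \emph{$(\alpha,\beta)$-regret} if
\[
\frac1T\sum_{t=1}^T\E F^t(x^t)\ \ge\ \alpha\max_{y\in\K}\frac1T\sum_{t=1}^TF^t(y)-\beta .
\]
We write $V$ for an upper bound on the values of the $F^t$ over $\K$.

Hardness is an asymptotic notion, so it requires a family of sets. We use the Cartesian powers $\K^N$: there are $N$ blocks of variables, each constrained to $\K$, and the objective may couple them. Let $\alpha(\K)$ be the supremum of the ratios achievable over all $\K^N$ with a number of queries polynomial in $N$. Down-closed sets, sets with a given $m$, and matroid base polytopes all form classes closed under powers.

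\subsection{Our contributions}

Let $\K^*=\{\one-x:x\in\K\}$. Let $M_p(\K)$ be the least $M\ge1$ such that, for every finitely supported random point $Y$ of $\K$, some $x\in\K$ satisfies $(\E Y_i^p)^{1/p}\le Mx_i$ for all $i$. Let $\theta_\K(k)$ be the least $\theta\ge1$ such that any $k$ points of $\K$ lie below $\theta x$ for a common $x\in\K$. We define the \emph{H\"older constant} and the \emph{join constant} of $\K$ by
\[
H(\K)=\inf_{\substack{1<p,q<\infty\\ 1/p+1/q=1}}M_p(\K)\,M_q(\K^*),
\qquad
J(\K)=\max_{k\ge1}\frac{\theta_\K(k)\,\theta_{\K^*}(k)}{k}.
\]
Table~\ref{tab} compares our results with earlier ones.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|c|}
\hline
Convex set & Offline ratio & Online ratio & Upper bound\\
\hline\hline
down-closed & $\chi-\epsilon$ \cite{CGLSZ} & $2\sqrt3-3$ \cite{AD} & $\chi$ for some sets \cite{CGLSZ}\\
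given $m$ & $(1-m)/4-\epsilon$ \cite{Du} & $(1-m)/4$ \cite{MF} & $(1-m)/4$ for some sets \cite{MF}\\
\hline\hline
every $\K$ & $1/(60H)$ & $1/(60H)$ & $10H^{-1/4}$ for the powers of $\K$\\
every $\K$ & $\Omega(1/(J\log^2n))$ & $\Omega(1/(J\log^2n))$ & $1/J$ for the powers of $\K$\\
$\ell_r$-balls & $1/60$ if $r\ge2$ & $1/60$ if $r\ge2$ & no constant if $r<2$\\
\hline
\end{tabular}
\caption{Guarantees for non-monotone objectives. The last three rows are new. The constant $\chi$ is defined in \cite{CGLSZ}.}
\label{tab}
\end{table}

\begin{description}
\item[Offline setting.] For every convex set $\K\subseteq[0,1]^n$ we prove (Theorem~\ref{thm:main})
\[
\frac1{60H(\K)}\le\alpha(\K)\le\frac{10}{H(\K)^{1/4}},
\qquad
\Omega\Bigl(\frac1{J(\K)\log^2n}\Bigr)\le\alpha(\K)\le\frac1{J(\K)}.
\]
Hence a class closed under powers admits a constant ratio if and only if $H$ is bounded on it. When $H$ is bounded, $O(n^3\log n)$ queries suffice. Otherwise no subexponential number does. Letting $p\to1$ shows that $H\le1/(1-m)$, so the condition of \cite{DTST} is one end of a scale of conditions.

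\item[Online setting.] The same condition characterizes regret guarantees (Corollary~\ref{cor:main}). Our algorithm runs gradient ascent on the moments of a random feasible point. It is deterministic, makes $O(\log n)$ queries per round, and has $\bigl(1/(60H),O(n^3V/T)\bigr)$-regret. It needs no bound on the gradients or on the smoothness.

\item[Examples.] Suppose that increases from a reference point are charged with exponent $r$ and decreases with exponent $r'$, subject to any number of budgets. A constant ratio is achievable if and only if $1/r+1/r'\le1$ (Theorem~\ref{thm:balls}). This covers Euclidean trust regions. For these sets, each round of the algorithm solves one explicit convex program. For an arbitrary set we bound the queries only, and not the time spent on computations about $\K$.
\end{description}

\subsection{Related work}

\paragraph{Offline DR-submodular maximization.}
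Over down-closed sets, the ratio $1/e$ of Bian et al.~\cite{Bian} was improved several times, recently in \cite{AL,AD}, and Chen et al.~\cite{CGLSZ} characterized the optimal worst-case constant. Over general sets, the ratio $(1-m)/(3\sqrt3)$ of \cite{DTST} needs subexponential time. Du~\cite{Du} reached $(1-m)/4$ in polynomial time, and Mualem and Feldman~\cite{MF} proved this optimal as a function of $m$. Mualem, Tukan and Feldman~\cite{MTF} interpolate between the two settings. The hardness results in this line use the symmetry gap method \cite{Von}, which is carried out for gradient queries in \cite{AL,CGLSZ}. Our Lemma~\ref{lem:oracle} adapts that method. Its use of a separate coupling for each term of the objective follows an idea of Ene, Vondr\'ak and Wu~\cite{EVW}. The new part of our hardness proof is to find a hard instance for every set with large $H$.

\paragraph{Online DR-submodular maximization.}
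Thang and Srivastav~\cite{TS} treated general sets online, and the ratio $(1-m)/4$ was obtained in \cite{MF}. Pedramfar and Aggarwal~\cite{PA} formalized the approach of bounding the objective by a linear function of the comparator and then running a linear learner. We follow that approach, with a bound that is linear in powers of the comparator's coordinates.

\paragraph{Quadratic forms and Banach lattices.}
The quantities $M_p$ and $\theta$ correspond to $p$-convexity and to upper estimates in Banach lattices \cite[Sections 1.d and 1.f]{LT}. The last step of Lemma~\ref{lem:either} is a submultiplicativity argument in the style of Maurey and Pisier~\cite{MP}. Related conditions are known for explicitly given quadratics. Nesterov~\cite{Nes} treats sets that are convex in the squared variables. The $\ell_r\to\ell_s$ norm of a nonnegative matrix is tractable for $s\le r$ \cite{Boyd,BV}, which is the bilinear analogue of the positive part of Theorem~\ref{thm:balls}. Bhattiprolu, Lee and Naor~\cite{BLN} relate the maximization of quadratic forms over symmetric bodies to the type-2 constant.

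\section{Preliminaries and Notations}

Inequalities, products, quotients and powers of vectors are coordinatewise, as are the maximum $\vee$ (the \emph{join}) and the minimum $\wedge$. An \emph{objective} is a $C^1$ function $F:[0,1]^n\to\R_+$ that is DR-submodular, meaning that $\nabla F(x)\ge\nabla F(y)$ whenever $x\le y$. Such a function is concave along nonnegative directions, and its \emph{reflection} $x\mapsto F(\one-x)$ is again an objective. Exponents $p,q\in(1,\infty)$ always satisfy $1/p+1/q=1$. In asymptotic bounds we take $n\ge2$.

The set $\K$ is nonempty, compact and convex. We assume that no coordinate is identically $0$ or identically $1$ on $\K$, since such coordinates can be deleted. For $v\in\R^n_+$ let
\[
\|v\|_\K=\min\{t\ge0: v\le tx\text{ for some }x\in\K\}.
\]
This function is monotone, and $v\mapsto\|\,|v|\,\|_\K$ is a norm. By duality, each $v\ge0$ has a \emph{norming vector} $w\ge0$, which satisfies $\langle w,v\rangle=\|v\|_\K$ and $\langle w,x\rangle\le1$ for all $x\in\K$. In this notation,
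\[
M_p(\K)=\sup_Y\bigl\|(\E Y^p)^{1/p}\bigr\|_\K,
\qquad
\theta_\K(k)=\max_{y^1,\dots,y^k\in\K}\|y^1\vee\dots\vee y^k\|_\K .
\]
Neither quantity changes when $\K$ is replaced by $\K^N$, because blocks can be treated separately. So $H$ and $J$ do not change either.

Let $\bar v_i=\max_{x\in\K}x_i$. Averaging $n$ maximizers gives $\|\bar v\|_\K\le n$, so $M_p(\K)$ and $\theta_\K(k)$ lie in $[1,n]$. Moreover $(\E Y^p)^{1/p}\le(\E Y)^{1/p}\bar v^{1/q}\le \E Y/p+\bar v/q$, which gives
\begin{equation}\label{eq:endpoint}
M_p(\K)\le1+n/q .
\end{equation}
Since $M_q(\K^*)\le1/(1-m)$ for every $q$, it follows that $H(\K)\le1/(1-m)$.

For a bounded random variable $\xi\ge0$ and $t\in(0,1]$, let $\xi^\downarrow(t)=\max\{s:\Pr[\xi\ge s]\ge t\}$. If $t$ is uniform, then $\xi^\downarrow(t)$ has the law of $\xi$. We write $[\xi,\zeta]$ for the maximum of $\E\,\xi\zeta$ over all couplings of the two laws. It equals $\int_0^1\xi^\downarrow\zeta^\downarrow$, so it is monotone under stochastic domination.

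\subsection*{Properties of DR-submodularity and of gradient ascent}

We use two known facts, whose proofs are recalled in the appendix. The first is a two-sided form of a lemma from \cite{FNS,Bian}.

\begin{lemma}\label{lem:compare}
Let $F$ be an objective, $x,y\in[0,1]^n$ and $a,b\ge1$. If $y\le ax$ and $\one-y\le b(\one-x)$, then $F(y)\le ab\,F(x)$.
\end{lemma}

\begin{lemma}[\cite{Zin,SM}]\label{lem:oga}
Let $\mathcal S$ be compact and convex, of Euclidean diameter at most $D$. Let $s^1\in\mathcal S$ and $s^{t+1}=\mathrm{Proj}_{\mathcal S}(s^t+\eta_td^t)$, where $\eta_t=D(\sum_{\tau\le t}\|d^\tau\|^2)^{-1/2}$ and no step is taken while the sum is zero. Then for all vectors $d^1,\dots,d^T$ and all $s\in\mathcal S$,
\[
\sum_{t}\langle d^t,s-s^t\rangle\le\tfrac32D\Bigl(\sum_t\|d^t\|^2\Bigr)^{1/2}.
\]
\end{lemma}

\section{Online and Offline Continuous DR-Submodular Maximization}

Lemma~\ref{lem:compare} pays for the largest values of $y_i/x_i$ and $(1-y_i)/(1-x_i)$. We first replace these maxima by weighted averages, with weights that can be read from a few gradients. The algorithms then learn a distribution for which the averages are small.

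\subsection{A separable upper bound}

Fix an objective $F$, a point $x\in(0,1)^n$ and a number $R\ge1$. For $r\ge1$ define
\[
l(r)=\frac x2\vee\bigl(\one-r(\one-x)\bigr),\qquad u(r)=\frac{\one+x}2\wedge rx .
\]
As $r$ increases, the box $[l(r),u(r)]$ grows from $\{x\}$ to $[x/2,(\one+x)/2]$. Let $\mathcal R=\{1.1^j:0\le j\le\lceil\log_{1.1}R\rceil\}$ and set
\begin{equation}\label{eq:g}
g_i=x_i\max_{r\in\mathcal R}\frac{\bigl(\partial_iF(l(r))\bigr)_+}{r},
\qquad
g_i^*=(1-x_i)\max_{r\in\mathcal R}\frac{\bigl(-\partial_iF(u(r))\bigr)_+}{r}.
\end{equation}
These weights cost $2|\mathcal R|$ queries. Each coordinate selects its own radius $r$, yet the total weight does not grow with the number of radii.

\begin{lemma}\label{lem:maximal}
We have $\sum_ig_i\le2F(x)$ and $\sum_ig_i^*\le2F(x)$.
\end{lemma}
\begin{proof}
By reflection it suffices to prove the first inequality. List $\mathcal R$ as $r_1<\dots<r_k$ and put $r_0=1$. Partition the coordinates with $g_i>0$ into sets $I_1,\dots,I_k$, so that the maximum in \eqref{eq:g} is attained at $r_j$ for $i\in I_j$. Let $z^j$ be $l(r_j)$ with the coordinates in $I_1\cup\dots\cup I_{j-1}$ set to zero. Let $w^j$ be $z^j$ with the coordinates in $I_j$ also set to zero, and let $w^0=l(r_0)=x$.

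The segment from $w^j$ to $z^j$ lies below $l(r_j)$, and $l(r_j)\ge x/2$. By DR-submodularity,
\[
F(z^j)-F(w^j)\ge\sum_{i\in I_j}l_i(r_j)\,\partial_iF(l(r_j))\ge\frac{r_j}2\sum_{i\in I_j}g_i .
\]
Since $\one-l(r)=(\one-x/2)\wedge r(\one-x)$, we have $z^j\le w^{j-1}$ and $\one-z^j\le(r_j/r_{j-1})(\one-w^{j-1})$. Lemma~\ref{lem:compare} gives $F(z^j)/r_j\le F(w^{j-1})/r_{j-1}$. Therefore
\[
\frac12\sum_{i\in I_j}g_i\le\frac{F(w^{j-1})}{r_{j-1}}-\frac{F(w^j)}{r_j}.
\]
Sum over $j$ and use $F(w^k)\ge0$.
\end{proof}

\begin{lemma}\label{lem:young}
Let $\varphi$ be an increasing bijection of $[0,\infty)$ that is piecewise $C^1$ on $(0,\infty)$. Put $\Phi(a)=\int_0^a\varphi$ and $\Psi(b)=\int_0^b\varphi^{-1}$, and let $A,B\ge1$ satisfy $\varphi(A)=B$. Then every $y\in[0,1]^n$ with $y\le Rx$ and $\one-y\le R(\one-x)$ satisfies
\[
\frac{F(y)}4\le AB\,F(x)+1.1\,G(y),
\quad\text{where}\quad
G(y)=\sum_i g_i\,\Phi\Bigl(\frac{y_i}{x_i}\Bigr)+\sum_ig_i^*\,\Psi\Bigl(\frac{1-y_i}{1-x_i}\Bigr).
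\]
\end{lemma}
\begin{proof}
For $a\ge A$, let $z(a)$ be the projection of $y$ onto the box $[l(\varphi(a)),u(a)]$. Lemma~\ref{lem:compare} gives $F(z(A))\le AB\,F(x)$. For large $a$, the point $z(a)$ equals the projection $\tilde y$ of $y$ onto $[x/2,(\one+x)/2]$. We have $y\le2\tilde y$ and $\one-y\le2(\one-\tilde y)$, so $F(y)\le4F(\tilde y)$. It remains to bound
\[
F(\tilde y)-F(z(A))=\sum_i\int_A^\infty\partial_iF(z(a))\,z_i'(a)\,da .
\]
Each coordinate of $z(a)$ lies between those of $x$ and $y$, and $z(a)\ge x/2$. Hence $z(a)\ge l(R)$, and so $z(a)\ge l(\min\{\varphi(a),R\})$. Rounding the radius up gives $r\in\mathcal R$ with $r\le1.1\varphi(a)$ and $z(a)\ge l(r)$. This proves the first of the following inequalities, and the second is symmetric:
\[
\partial_iF(z(a))\le1.1\,\varphi(a)\frac{g_i}{x_i},
\qquad
-\partial_iF(z(a))\le1.1\,a\,\frac{g_i^*}{1-x_i}.
\]
If $y_i\ge x_i$, then $z_i(a)=\min\{\tilde y_i,ax_i\}$. This coordinate moves at speed $x_i$, and only while $a\le y_i/x_i$. Its integral is thus at most $1.1g_i\Phi(y_i/x_i)$. If $y_i<x_i$, then $1-z_i(a)=\min\{1-\tilde y_i,b(1-x_i)\}$ with $b=\varphi(a)$. Integrating in $b$ bounds its integral by $1.1g_i^*\Psi((1-y_i)/(1-x_i))$.
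\end{proof}

\subsection{Gradient ascent on moments}

Fix $p,q$ and let $\lambda(y)=(y^p,(\one-y)^q)\in\R^{2n}$. A \emph{moment relaxation} of $\K$ with constants $M,M^*\in[1,n]$ is a product $\mathcal S=S\times S^*$ of compact convex subsets of $[0,1]^n$ such that
\begin{itemize}
\item $\lambda(y)\in\mathcal S$ for all $y\in\K$, and
\item $\|\sigma^{1/p}\|_\K\le M$ and $\|(\sigma^*)^{1/q}\|_{\K^*}\le M^*$ for all $(\sigma,\sigma^*)\in\mathcal S$.
\end{itemize}
The convex hulls of $\{y^p:y\in\K\}$ and $\{(\one-y)^q:y\in\K\}$ always form one, with constants $M_p(\K)$ and $M_q(\K^*)$.

Let $w_j>0$ be the maximum of the $j$th coordinate over $\mathcal S$. Averaging $n$ maximizers in each factor gives a point $c\in\mathcal S$ with $c\ge w/n$.

\begin{algorithm}[ht]
\caption{Gradient Ascent on Moments}\label{alg}
\begin{algorithmic}[1]
\STATE $s^1\gets c$.
\FOR{$t=1$ to $T$}
\STATE $(\sigma,\sigma^*)\gets0.9s^t+0.1c$.
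\STATE Find $x^+,x^-\in\K$ with $\sigma^{1/p}\le Mx^+$ and $(\sigma^*)^{1/q}\le M^*(\one-x^-)$.
\STATE Play $x^t=(x^++x^-)/2$.
\STATE Compute $g,g^*$ from \eqref{eq:g} for $F^t$ at $x^t$, with $R=20n^2$. Set $d^t=\bigl(g/(p\sigma),\,g^*/(q\sigma^*)\bigr)$.
\STATE Obtain $s^{t+1}/w$ from $s^t/w$ by the step of Lemma~\ref{lem:oga} on the set $\mathcal S/w$, with direction $wd^t$ and $D=\sqrt{2n}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:online}
Algorithm~\ref{alg} makes $O(\log n)$ queries per round. For every sequence of objectives and every $y\in\K$,
\[
\sum_{t=1}^TF^t(x^t)\ge\frac1{59.2\,MM^*}\sum_{t=1}^TF^t(y)-600\,n^3\max_tF^t(x^t).
\]
\end{theorem}
\begin{proof}
Let $A=2M$ and $B=2M^*$, and fix a round $t$. By construction,
\[
\sigma^{1/p}\le Ax^t,\qquad(\sigma^*)^{1/q}\le B(\one-x^t),\qquad\lambda(y)\le w\le10n\,(\sigma,\sigma^*).
\]
In particular $x^t\in(0,1)^n$, $y\le Rx^t$ and $\one-y\le R(\one-x^t)$. Apply Lemma~\ref{lem:young} with $\varphi(a)=B(a/A)^{p-1}$, for which
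\[
\Phi(a)=\frac{AB}p\Bigl(\frac aA\Bigr)^p,\qquad\Psi(b)=\frac{AB}q\Bigl(\frac bB\Bigr)^q .
\]
We have $\Phi(y_i/x^t_i)\le AB\,y_i^p/(p\sigma_i)$, and similarly for $\Psi$. Hence
\begin{equation}\label{eq:linear}
\frac{F^t(y)}{16MM^*}\le F^t(x^t)+1.1\,\langle d^t,\lambda(y)\rangle .
\end{equation}
Since $s^t\le(\sigma,\sigma^*)/0.9$ and $1/p+1/q=1$, Lemma~\ref{lem:maximal} gives
\[
\langle d^t,s^t\rangle\le\tfrac{20}9F^t(x^t),\qquad\|wd^t\|\le\|wd^t\|_1\le20nF^t(x^t).
\]
Write $W=\sum_tF^t(x^t)$ and $U=\max_tF^t(x^t)$. The set $\mathcal S/w$ lies in $[0,1]^{2n}$, so Lemma~\ref{lem:oga} gives
\[
1.1\sum_t\langle d^t,\lambda(y)-s^t\rangle\le47n^{3/2}\sqrt{UW}\le\tfrac14W+47^2n^3U .
\]
Summing \eqref{eq:linear} and using $1+\frac{22}9+\frac14<3.7$, we obtain
\[
\frac1{16MM^*}\sum_tF^t(y)\le3.7\,W+2209\,n^3U .
\]
Dividing by $3.7$ proves the theorem.
\end{proof}

\begin{corollary}\label{cor:offline}
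Over every $\K$ there is a deterministic online algorithm with $\bigl(1/(60H(\K)),\,600n^3V/T\bigr)$-regret. There is also a deterministic offline algorithm with ratio $1/(60H(\K))$ that makes $O(n^3\log n)$ queries.
\end{corollary}
\begin{proof}
Choose $p$ with $M_p(\K)M_q(\K^*)\le1.003H(\K)$. The online claim follows. Offline, take $F^t=F$ for $T=60000n^3$ rounds and return the best point played. Its value $U$ satisfies $1.01U\ge\max_\K F/(59.2MM^*)$, and $1.01\cdot59.2\cdot1.003<60$.
\end{proof}

\subsection{A guarantee in terms of the join constant}

We now fit $\varphi$ to $\K$ at every scale. Call a set $E\subseteq\K$ \emph{extremal} if it contains a maximizer and a minimizer over $\K$ of every coordinate. There is always such a set with at most $2n$ points. Repeating each of its points in all blocks gives an extremal set of the same size for $\K^N$.

\begin{theorem}\label{thm:join}
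Let $\K$ have an extremal set $E$ of size $\nu\le2n$. Put $L=\lceil\log_2(2\nu)\rceil$ and $\Lambda=50L^2J(\K)$. Given $V$, there is an online algorithm with $\bigl(1/(300\Lambda),\,n\nu V/T\bigr)$-regret that makes $O(L)$ queries per round. There is also an offline algorithm with ratio $1/(600\Lambda)$ that makes $\mathrm{poly}(n)$ queries.
\end{theorem}
\begin{proof}
For $1\le j\le L$ let $a_j=(4L+j)\theta_\K(2^j)$ and $b_j=(4L+j)\theta_{\K^*}(2^j)$. Both sequences are strictly increasing, and $a_jb_j\le2^{j-1}\Lambda$. Let $\varphi$ be the piecewise linear function through $(0,0)$ and the points $(a_j,b_j)$, continued with slope one. Take $A=a_1$, $B=b_1$ and $R=\max\{a_L,b_L\}$. Then $AB\le\Lambda$. The mean $\bar x$ of $E$ satisfies $y\le\nu\bar x$ and $\one-y\le\nu(\one-\bar x)$ for all $y\in\K$, so $R\le5L\nu$ and $J(\K)\le\nu^2$.

\emph{Rounding a distribution.} Given a distribution $\mu$ on $\K$, draw $Y$ from $\mu$ or uniformly from $E$, each with probability $1/2$. Let $v^j_i=Y_i^\downarrow(2^{-j})$. Then $v^L_i$ is the maximum of the $i$th coordinate over $\K$. The join $Z$ of $2^j$ independent copies of $Y$ satisfies $\E Z\ge(1-1/e)v^j$, so $\|v^j\|_\K\le2\theta_\K(2^j)$. The same holds in $\K^*$ for the vectors $v^{*j}$ defined from $\one-Y$. Averaging the $2L$ points of $\K$ that witness these bounds gives a point $x=x(\mu)\in\K$ with
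\[
x\ge\sum_jv^j/a_j,\qquad\one-x\ge\sum_jv^{*j}/b_j .
\]
In particular, Lemma~\ref{lem:young} applies at $x$ to every $y\in\K$.

Fix $i$ and let $\beta_j=v_i^j/(a_jx_i)$, so that $\sum_j\beta_j\le1$. By convexity, $\Phi(v^j_i/x_i)\le\beta_j\Phi(a_j)\le\beta_ja_jb_j$. The probability that $j$ is the first index with $Y_i\le v_i^j$ is at most $2^{1-j}$. Hence
\[
\E\,\Phi(Y_i/x_i)\le\sum_j2^{1-j}\beta_ja_jb_j\le\Lambda .
\]
So $\Phi(y_i/x_i)$ has mean at most $2\Lambda$ under $\mu$. It is also at most $2\nu\Lambda$ on $\K$, because its maximum is attained in $E$. The same bounds hold for $\Psi$. By Lemma~\ref{lem:maximal},
\[
\E_\mu G\le8\Lambda F(x),\qquad0\le G\le8\nu\Lambda F(x)\ \text{ on }\K .
\]

\emph{Learning the distribution.} We use continuous exponential weights with the shrinking argument of \cite{BK}. Let $\eta=1/(8\nu\Lambda V)$, and let $\mu_1$ be uniform on $\K$ within its affine hull. In round $t$, play $x^t=x(\mu_t)$, compute the function $G^t$ for $F^t$ at $x^t$, and set $d\mu_{t+1}\propto e^{\eta G^t}d\mu_t$. Write $W=\sum_tF^t(x^t)$. Since $e^z\le1+2z$ on $[0,1]$,
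\[
\ln\int e^{\eta\sum_tG^t}d\mu_1\le2\eta\sum_t\E_{\mu_t}G^t\le16\eta\Lambda W .
\]
For any $y^*\in\K$, the set $(y^*+\K)/2$ has $\mu_1$-measure at least $2^{-n}$. It therefore contains a point $y$ with $\sum_tG^t(y)\le16\Lambda W+n/\eta$. Lemmas~\ref{lem:compare} and~\ref{lem:young} give
\[
\sum_tF^t(y^*)\le4\sum_tF^t(y)\le16\bigl(\Lambda W+1.1(16\Lambda W+8n\nu\Lambda V)\bigr)\le300\Lambda(W+n\nu V).
\]
This proves the online claim. Offline, take $V=\nu^2F(\bar x)$. By Lemma~\ref{lem:compare}, $\max_\K F\le V\le\nu^2\max_\K F$. If $V=0$, any point is optimal. Otherwise run $\lceil600\Lambda n\nu^3\rceil$ rounds with $F^t=F$ and return the best point played.
\end{proof}

\section{Hardness over General Convex Sets}

All random variables in this section take finitely many values, except for uniform variables on an interval. A \emph{cut quadratic} is a function $f(x)=\sum_{i,j}c_{ij}x_i(1-x_j)$ with all $c_{ij}\ge0$. For a random point $Y$ of $\K$, let
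\[
f^+(Y)=\sum_{i,j}c_{ij}\,[Y_i,1-Y_j].
\]
Thus each term chooses its own coupling. Let $\gamma(\K)$ be the supremum of $f^+(Y)$ over all $Y$ and all cut quadratics with $\max_\K f\le1$. Put $\Gamma(\K)=\sup_N\gamma(\K^N)$. Transposing the coefficients shows that $\Gamma(\K^*)=\Gamma(\K)$.

We first show that $\alpha(\K)\le1/\Gamma(\K)$, and then bound $H$ and $J$ in terms of $\Gamma$.

\subsection{Hiding a random point}

\begin{lemma}\label{lem:oracle}
For every $\K$ and $\epsilon>0$ there are an integer $k$ and a constant $c>0$ such that the following holds for all large multiples $N$ of $k$. Let $\tilde\K\subseteq([0,1]^n)^N$ contain $\K^N$, and suppose that the average of the $N$ blocks of any point of $\tilde\K$ lies in $\K$. Then every randomized algorithm with at most $e^{cN}$ queries has ratio at most $1/\gamma(\K)+\epsilon$ over $\tilde\K$.
\end{lemma}
\begin{proof}
Choose $f$ and $Y$ with $\max_\K f\le1$ and $1/f^+(Y)<1/\gamma(\K)+\epsilon/2$. The value $f^+(Y)$ is continuous in the probabilities of the atoms. We may therefore assume that $Y$ is uniform on a list $y^1,\dots,y^k$, with repetitions allowed. An optimal coupling for the pair $(i,j)$ is then given by $P^{ij}/k$, for a doubly stochastic $k\times k$ matrix $P^{ij}$.

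For $X=(X^1,\dots,X^k)\in([0,1]^n)^k$, let $\bar X$ be the average block and $Z^\omega=X^\omega-\bar X$. Define
\[
f_0(X)=f(\bar X),\qquad f_1(X)=\frac1k\sum_{i,j}c_{ij}\sum_{\omega,\omega'}P^{ij}_{\omega\omega'}X_i^\omega(1-X_j^{\omega'}).
\]
Both functions are nonnegative, their Hessians have nonpositive entries, and $f_1(y^1,\dots,y^k)=f^+(Y)$. Because $\sum_\omega Z^\omega=0$ and the $P^{ij}$ are doubly stochastic,
\[
f_1-f_0=Q(Z):=-\frac1k\sum_{i,j}c_{ij}\sum_{\omega,\omega'}P^{ij}_{\omega\omega'}Z_i^\omega Z_j^{\omega'} .
\]

\emph{Smoothing.} Fix a smooth $\psi_0:\R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $\delta\in(0,1)$ let $\psi=\psi_0(\delta\ln(\|Z\|/\delta))$. Then $\psi=0$ when $\|Z\|\le\rho:=\delta e^{-1/\delta}$, and $\psi=1$ when $\|Z\|\ge\delta$. The first and second derivatives of $\psi$ are $O(\delta/\|Z\|)$ and $O(\delta/\|Z\|^2)$, while $Q=O(\|Z\|^2)$ and $\nabla Q=O(\|Z\|)$. The implied constants do not depend on $\delta$. So the Hessian of $f_0+\psi Q$ differs entrywise from $(1-\psi)\nabla^2f_0+\psi\nabla^2f_1$ by at most $C\delta$, for some $C$ independent of $\delta$. Let
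\[
\Pi(X)=C\delta\Bigl((nk)^2-\bigl(\textstyle\sum_{i,\omega}X_i^\omega\bigr)^2\Bigr),\qquad
h_0=f_0+\Pi,\qquad h_1=(1-\psi)f_0+\psi f_1+\Pi .
\]
We have $\Pi\ge0$, and every entry of its Hessian is $-2C\delta$. Hence $h_0$ and $h_1$ are objectives. They coincide where $\|Z\|\le\rho$. Moreover $h_0\le1+O(\delta)$ when $\bar X\in\K$, and $h_1(y^1,\dots,y^k)\ge f^+(Y)-O(\delta^2)$.

\emph{Hiding.} Split the $N$ blocks into groups of size $k$. Independently in each group, label the blocks by a uniformly random permutation of $1,\dots,k$. For $x\in([0,1]^n)^N$, let $X^\omega(x)$ be the average of the blocks labelled $\omega$. The map $X$ is linear with nonnegative coefficients, so $F_0=h_0\circ X$ and $F_1=h_1\circ X$ are objectives. The function $F_0$ does not depend on the labels and is at most $1+O(\delta)$ on $\tilde\K$. Placing $y^\omega$ in every block labelled $\omega$ shows that $\max_{\tilde\K}F_1\ge f^+(Y)-O(\delta^2)$.

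For fixed $x$, each $X_i^\omega(x)$ is an average of $N/k$ independent variables in $[0,1]$, and has mean $\bar X_i$. Hoeffding's inequality gives
\[
\Pr[\|Z\|\ge\rho]\le2nk\,e^{-2cN},\qquad\text{where }c=\rho^2/(nk^2).
\]
Fix the random bits of the algorithm and run it on $F_0$. Its queries and its output do not depend on the labels. By a union bound, with probability $1-o(1)$ all of them satisfy $\|Z\|<\rho$. In that event the run on $F_1$ receives the same values and gradients, and returns a point of value at most $1+O(\delta)$. Since $h_1$ is bounded independently of $N$, for some labelling the expected value on $F_1$ is at most $1+O(\delta)+o(1)$. Take $\delta$ small and then $N$ large.
\end{proof}

\subsection{From a small gap to conjugate exponents}

Write $\Gamma=\Gamma(\K)$. Say that $\K$ \emph{realizes} a random variable $\xi\ge0$ if there are a vector $v\ge0$ with $\|v\|_\K=1$ and a random vector $Z\ge0$ with $\|Z\|_\K\le1$ always, such that each $Z_j$ stochastically dominates $v_j\xi$.

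For example, let $y^1,\dots,y^k$ attain $\theta_\K(k)$. Take $Z$ uniform among them, and let $v$ be their join divided by $\theta_\K(k)$. This shows that
\begin{equation}\label{eq:bern}
\K\text{ realizes }\theta_\K(k)\,\one_{\mathcal E}\text{ for every event $\mathcal E$ of probability at most }1/k .
\end{equation}

\begin{lemma}\label{lem:test}
Let $Y$ be a random point of $\K$, and suppose that $\K^*$ realizes each of $\xi_1,\dots,\xi_n$. Then $\bigl\|([Y_i,\xi_i])_{i\le n}\bigr\|_\K\le\Gamma$. The same holds with $\K$ and $\K^*$ exchanged.
\end{lemma}
\begin{proof}
Let $v^i$ and $Z^i$ realize $\xi_i$. By increasing $Z^i$, we may assume that it takes values in $\K^*$. Let $w^i$ be a norming vector of $v^i$ for $\K^*$, and let $w$ be a norming vector of $([Y_i,\xi_i])_i$ for $\K$. The cut quadratic
\[
f(x^0,x^1,\dots,x^n)=\sum_iw_i\,x_i^0\,\langle w^i,\one-x^i\rangle
\]
is at most $1$ on $\K^{n+1}$. At the random point $(Y,\one-Z^1,\dots,\one-Z^n)$, the value of $f^+$ is
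\[
\sum_{i,j}w_iw^i_j\,[Y_i,Z_j^i]\ge\sum_iw_i\langle w^i,v^i\rangle[Y_i,\xi_i]=\bigl\|([Y_i,\xi_i])_i\bigr\|_\K .
\]
This value is at most $\gamma(\K^{n+1})\le\Gamma$. The last claim follows from $\Gamma(\K^*)=\Gamma$.
\end{proof}

The next lemma is the core of the characterization. If joins grow quickly in both $\K$ and $\K^*$ up to size $k$, then $\K^*$ realizes the whole unit ball of $L^q$ on $k$ points, up to a factor $O(\Gamma)$. These variables measure $L^p$ norms in $\K$. If joins in $\K$ grow slowly at size $k$, then events rarer than $1/k$ contribute little.

\begin{lemma}\label{lem:either}
For all conjugate $p,q$, we have $\min\{M_p(\K),M_q(\K^*)\}\le90\,\Gamma^2$.
\end{lemma}
\begin{proof}
Let $k$ be the least integer such that $\theta_\K(k)<k^{1/p}/2$ or $\theta_{\K^*}(k)<k^{1/q}/2$. Both functions take values in $[1,n]$, so $k$ exists and $k\ge3$. By symmetry, assume that $\theta_\K(k)<k^{1/p}/2$. The minimality of $k$, the monotonicity of $\theta$ and the bound $k-1\ge2k/3$ give
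\begin{equation}\label{eq:growth}
\theta_\K(\ell)\ge\ell^{1/p}/3,\qquad\theta_{\K^*}(\ell)\ge\ell^{1/q}/3\qquad(1\le\ell\le k).
\end{equation}

\emph{Step 1. For all $z^1,\dots,z^k\in\K^*$ and $a\in\R_+^k$,}
\begin{equation}\label{eq:upper}
\Bigl\|\bigvee_ja_jz^j\Bigr\|_{\K^*}\le6\Gamma\Bigl(\sum_ja_j^q\Bigr)^{1/q}.
\end{equation}
Normalize so that $\sum_ja_j^q=1$. Let $\omega$ equal $j$ with probability $\pi_j=(a_j^q+1/k)/2$, and put $\ell_j=\lceil1/(2\pi_j)\rceil$. Then $\ell_j\le k$ and $\pi_j\le1/\ell_j$. For a coordinate $i$, let $j=j(i)$ maximize $a_jz_i^j$, and set $\xi_i=\theta_\K(\ell_j)\one_{\{\omega=j\}}$. By \eqref{eq:bern}, $\K$ realizes $\xi_i$. By \eqref{eq:growth},
\[
[z_i^\omega,\xi_i]\ge z_i^j\,\pi_j\,\theta_\K(\ell_j)\ge z_i^j\,\frac{(2\pi_j)^{1/q}}6\ge\frac{a_jz_i^j}6 .
\]
Lemma~\ref{lem:test}, applied to the random point $z^\omega$ of $\K^*$, proves \eqref{eq:upper}.

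\emph{Step 2. If $a\in\R_+^k$ satisfies $\frac1k\sum_ja_j^q=1$ and $\omega$ is uniform on $\{1,\dots,k\}$, then $\K^*$ realizes $a_\omega/(18\Gamma)$.}

Let $z^1,\dots,z^k$ attain $\theta_{\K^*}(k)$, and let $v$ be their join divided by $\theta_{\K^*}(k)$. With indices modulo $k$, put
\[
Z=\frac1{6\Gamma k^{1/q}}\bigvee_ja_{j+\omega}\,z^j .
\]
By \eqref{eq:upper}, $\|Z\|_{\K^*}\le1$. If $j$ maximizes $z_i^j$, then \eqref{eq:growth} gives $Z_i\ge v_i\,a_{j+\omega}/(18\Gamma)$. The variable $a_{j+\omega}$ has the law of $a_\omega$, which proves the claim.

\emph{Step 3. Bounding $M_p(\K)$.} Let $Y$ be a random point of $\K$, and define
\[
b_i=\Bigl(\frac1k\sum_{j=1}^kY_i^\downarrow(j/k)^p\Bigr)^{1/p}.
\]
Fix $i$. By the equality case of H\"older's inequality, some $a$ as in Step 2 satisfies $\frac1k\sum_ja_jY_i^\downarrow(j/k)=b_i$. The coupling $(Y_i^\downarrow(t),a_{\lceil kt\rceil})$, with $t$ uniform on $(0,1]$, shows that $[Y_i,a_\omega]\ge b_i$. Step 2 and Lemma~\ref{lem:test} therefore give $\|b\|_\K\le18\Gamma^2$. Since $Y_i^\downarrow$ is nonincreasing,
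\[
\int_{1/k}^1Y_i^\downarrow(t)^p\,dt\le b_i^p .
\]
For the rest of the integral, let $\hat Y$ be the join of $k$ independent copies of $Y$. For every $s$,
\[
\Pr[\hat Y_i\ge s]\ge(1-1/e)\min\{1,k\Pr[Y_i\ge s]\}.
\]
The minimum is the probability that $Y_i^\downarrow(t)\ge s$ for $t$ uniform on $(0,1/k]$. Hence
\[
\E\hat Y_i^p\ge(1-1/e)\,k\int_0^{1/k}Y_i^\downarrow(t)^p\,dt .
\]
Combining the two ranges and using $e/(e-1)<1.6$, we get
\[
(\E Y^p)^{1/p}\le b+1.6\,k^{-1/p}(\E\hat Y^p)^{1/p}.
\]
The vector $\hat Y/\theta_\K(k)$ lies below a random point of $\K$, so $\|(\E\hat Y^p)^{1/p}\|_\K\le\theta_\K(k)M_p(\K)$. Taking norms and the supremum over $Y$ yields $M_p(\K)\le18\Gamma^2+0.8M_p(\K)$. As $M_p(\K)$ is finite, it is at most $90\Gamma^2$.
\end{proof}

\begin{theorem}\label{thm:main}
For every nonempty compact convex set $\K\subseteq[0,1]^n$,
\[
\frac1{60H(\K)}\le\alpha(\K)\le\frac{10}{H(\K)^{1/4}}
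\qquad\text{and}\qquad
\Omega\Bigl(\frac1{J(\K)\log^2n}\Bigr)\le\alpha(\K)\le\frac1{J(\K)} .
\]
The upper bounds also hold for algorithms that make $e^{o(N)}$ queries over $\K^N$.
\end{theorem}
\begin{proof}
The lower bounds are Corollary~\ref{cor:offline} and Theorem~\ref{thm:join} applied to $\K^N$, with $\nu\le2n$. Applying Lemma~\ref{lem:oracle} to each fixed power of $\K$ shows that no algorithm with $e^{o(N)}$ queries has ratio above $1/\Gamma$. It remains to bound $J$ and $H$.

Let $y^1,\dots,y^k$ attain $\theta_\K(k)$, let $\omega$ be uniform, and let $j(i)$ maximize $y_i^j$. Apply Lemma~\ref{lem:test} to $Y=y^\omega$ and $\xi_i=\theta_{\K^*}(k)\one_{\{\omega=j(i)\}}$. It gives $\theta_\K(k)\theta_{\K^*}(k)/k\le\Gamma$. Hence $1\le J(\K)\le\Gamma$.

Now consider the two sets
\[
\{p\in(1,\infty):M_p(\K)\le90\Gamma^2\},\qquad\{p\in(1,\infty):M_{p/(p-1)}(\K^*)\le90\Gamma^2\}.
\]
They are closed in $(1,\infty)$, because $M_p$ is a supremum of continuous functions of $p$. They are nonempty by \eqref{eq:endpoint} applied to $\K$ and to $\K^*$. They cover $(1,\infty)$ by Lemma~\ref{lem:either}. Since the interval is connected, they intersect. Thus $H(\K)\le8100\,\Gamma^4$, and $1/\Gamma\le10H(\K)^{-1/4}$.
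\end{proof}

\begin{corollary}\label{cor:main}
Let $\mathcal C$ be a class of convex sets closed under Cartesian powers. The following are equivalent, where $n$ denotes the dimension of the feasible set.
\begin{enumerate}
\item $\sup_{\K\in\mathcal C}H(\K)<\infty$.
\item For some $\alpha,\kappa>0$, an online algorithm with $\mathrm{poly}(n)$ queries per round has $(\alpha,\mathrm{poly}(n)V/T^\kappa)$-regret over $\mathcal C$.
\item An offline algorithm with $\mathrm{poly}(n)$ queries has a positive constant ratio over $\mathcal C$.
\item An offline algorithm with $e^{o(n)}$ queries has a positive constant ratio over $\mathcal C$.
\end{enumerate}
\end{corollary}
\begin{proof}
Corollary~\ref{cor:offline} gives $1\Rightarrow2$. For $2\Rightarrow3$, compute $V\le4n^2\max_\K F$ as in Theorem~\ref{thm:join}, repeat $F$ for polynomially many rounds, and return the best point played. The implication $3\Rightarrow4$ is immediate. If statement 4 holds with ratio $\alpha$, then Theorem~\ref{thm:main} gives $H(\K)\le(10/\alpha)^4$ for all $\K\in\mathcal C$.
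\end{proof}

Some closure assumption is needed here. Padding a set with very many constant coordinates leaves $H$ unchanged, but makes exhaustive search cheap relative to the dimension.

\section{Examples}

Fix $r,r'\in[1,\infty)$. Let $\mathcal C_{r,r'}$ be the class of all sets
\[
\K=\Bigl\{x\in[0,1]^n:\ \sum_ia_{ji}(x_i-o_i)_+^{r}+\sum_ib_{ji}(o_i-x_i)_+^{r'}\le1\ \text{ for all }j\Bigr\},
\]
where $o\in[0,1]^n$, the index $j$ ranges over finitely many budgets, and the coefficients are nonnegative. Such a set limits how far an existing allocation $o$ may be changed. For $r=r'$, the class contains the intersection of the cube with every $\ell_r$-ball centered in it.

\begin{theorem}\label{thm:balls}
If $1/r+1/r'\le1$, then $H=1$ on $\mathcal C_{r,r'}$, and the ratio $1/60$ is achievable offline and online. If $1/r+1/r'>1$, then no algorithm with $e^{o(n)}$ queries has a positive constant ratio over $\mathcal C_{r,r'}$, even for a single budget with equal coefficients.
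\end{theorem}
\begin{proof}
In the first case, choose conjugate exponents $p\le r$ and $q\le r'$. Let
\[
S=\Bigl\{s\in[0,1]^n:\sum_ia_{ji}(s_i^{1/p}-o_i)_+^r\le1\text{ for all }j\Bigr\}.
\]
The function $s\mapsto(s^{1/p}-o_i)_+^p$ has the nondecreasing derivative $(1-o_is^{-1/p})_+^{p-1}$. It is therefore convex, and so is its power $r/p\ge1$. Hence $S$ is convex. It contains $y^p$ for every $y\in\K$. For $s\in S$, the point $x^+=o\vee s^{1/p}$ lies in $\K$. The same construction in $\K^*$ gives $S^*$. We obtain a moment relaxation with $M=M^*=1$, and in particular $H(\K)=1$.

In the second case, take dimension $2k$, let $o$ consist of $k$ zeros followed by $k$ ones, and let
\[
\K_k=\Bigl\{(u,v)\in[0,1]^{2k}:\sum_iu_i^r+\sum_i(1-v_i)^{r'}\le1\Bigr\}.
\]
By H\"older's inequality, the cut quadratic $f=(\sum_iu_i)(\sum_i(1-v_i))$ is at most $k^{2-1/r-1/r'}$ on $\K_k$. Let $Y$ be $o$ with one uniformly random coordinate flipped. Each of the $k^2$ terms of $f^+(Y)$ equals $1/(2k)$. Hence
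\[
\gamma(\K_k)\ge\tfrac12k^{1/r+1/r'-1},
\]
which is unbounded in $k$. Define $\tilde\K$ by the single budget obtained by averaging the constraints of $N$ copies of $\K_k$. It contains $\K_k^N$, and by convexity its block averages lie in $\K_k$. Lemma~\ref{lem:oracle} completes the proof.
\end{proof}

In the positive case, Step 4 of Algorithm~\ref{alg} has a closed form, and Step 7 is a projection onto an explicitly described convex set. The algorithm thus runs in polynomial time, under the usual convention that such projections are computed exactly.

\section{Conclusion}

For classes of convex sets closed under powers, bounded H\"older constant is necessary and sufficient for constant-factor approximation and regret guarantees in the oracle model. The join constant determines the optimal ratio up to two logarithmic factors. We have not optimized the constants; at the endpoint $p=1$, the known ratio $(1-m)/4$ is better than ours.

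Three questions remain open. The first is to find a geometric formula for $\alpha(\K)$ that is accurate up to a constant factor. The second is to decide which sets with bounded $H$ have moment relaxations that can be handled in polynomial time. The third is to find the corresponding characterization when queries must lie in $\K$.

\appendix
\section{Properties of DR-submodularity and of Gradient Ascent}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $z=x\vee y$, so that $y\le z$ and $\one-y\le b(\one-z)$. If $b=1$, then $z=y$. Otherwise $z-y\le(1-1/b)(\one-y)$, so the point $w=y+\frac b{b-1}(z-y)$ lies in the cube. We have $w\ge y$ and $z=\frac1by+(1-\frac1b)w$. Concavity along nonnegative directions and $F(w)\ge0$ give $F(y)\le bF(z)$. Since $x\le z\le ax$, the same argument for the reflection of $F$ gives $F(z)\le aF(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oga}]
Discard the initial rounds with $d^t=0$. Projection does not increase the distance to $s$, so
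\[
\langle d^t,s-s^t\rangle\le\frac{\|s^t-s\|^2-\|s^{t+1}-s\|^2}{2\eta_t}+\frac{\eta_t}2\|d^t\|^2 .
\]
Let $\Sigma_t=\sum_{\tau\le t}\|d^\tau\|^2$. Because $\eta_t$ is nonincreasing, the first terms sum to at most $D^2/(2\eta_T)=\frac12D\sqrt{\Sigma_T}$. Because $\|d^t\|^2/\sqrt{\Sigma_t}\le2(\sqrt{\Sigma_t}-\sqrt{\Sigma_{t-1}})$, the second terms sum to at most $D\sqrt{\Sigma_T}$.
\end{proof}

\end{document}
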